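# Recursive BLOG Models with Heavy Tails: The Cost of a Finite Sampling Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

A BLOG model may define a random function in terms of its own values at other arguments. Milch et al. accept such a recursion when every cycle of a labeled symbol graph is contradictory, and their likelihood weighting algorithm then takes finite time per sample. We ask how far "finite" can be improved. We consider models over the natural numbers that pass this test and have no quantifiers, sets or number statements, and whose built-in numeric functions only reduce their arguments. Suppose that functors have at most $k\ge2$ arguments and that each conditional distribution has tail $O(y^{-\alpha})$ beyond its largest input. If $\alpha>k$, the expected time is finite, and this threshold is sharp. If $\alpha<k$, the $(1-\delta)$-quantile of the time can exceed every primitive recursive function of $1/\delta$. If $\alpha\le k$ and the tail bound holds regardless of the inputs, the worst-case quantile lies at level exactly $k-\lceil\alpha\rceil+1$ of the hierarchy of polynomials, exponentials, towers, and so on. The superpolynomial lower bounds apply to every algorithm that estimates a probability to within $\delta$ using black-box access to the conditional distributions.

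## 1 Introduction

A modeling language that permits recursion owes its users two assurances: that a model denotes a distribution, and that queries about it can be answered. Milch et al. (2004) offer one of each for BLOG. Their Proposition 3 is a syntactic test, which labels the dependencies between functors with the arguments that stay equal or decrease. Their Theorem 2 says that likelihood weighting converges and spends finite time on each sample. Neither result says how much time.

If the conditional probability distributions (CPDs) are unrestricted, no practical bound is possible. A CPD that adds one to its input suffices to define Ackermann's function in a model that passes the test. But such a CPD is doing arithmetic. In a probabilistic model, a more natural source of large numbers is a heavy-tailed count, such as the length of an author list. One might expect a count with a power-law tail to give the running time a power-law tail and nothing worse.

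This expectation fails for a simple reason. A functor with $k$ arguments has $y^k$ variables whose arguments are below $y$. If these are independent with tail $y^{-\alpha}$, the largest is about $y^{k/\alpha}$. So when $\alpha<k$, a sampler that has seen one large number can be sent to find a larger one, and then use it as an argument. How often this can be repeated depends on whether a CPD may *copy* a large input to its output.

Table 1 summarizes our results. Here $S$ is the number of variables instantiated in one sampling step, and growth rates describe the $(1-\delta)$-quantile of $S$ as a function of $1/\delta$.

| Tail exponent | CPDs may copy | Copy-free CPDs |
|---|---|---|
| $\alpha>k$ | finite mean; tail $O(s^{-\alpha/k})$ | the same |
| $\alpha=k$ | polynomial; mean can be infinite | the same |
| $k-1<\alpha<k$ | not primitive recursive | polynomial |
| $\alpha\le k-1$ | not primitive recursive | level $k-\lceil\alpha\rceil+1$ |

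*Table 1: Worst-case behavior of $S$ over the certified numeric models of Sec. 3, with arity $k\ge2$. Level 2 is exponential, level 3 is a tower, and so on.*

Thus copying produces a single jump, from a finite mean just above $\alpha=k$ to Ackermannian growth just below it. Without copying there is a staircase, in which each additional unit of $\alpha$ removes one level of growth.

We begin with two examples in Sec. 2 and define the class of models in Sec. 3. Sec. 4 proves the upper bounds. Its main ingredient is a length bound for Dickson's lemma in which growth is controlled by the product of the coordinates. Sec. 5 proves the matching lower bounds, and Sec. 6 shows that the superpolynomial ones cannot be avoided by any other black-box inference algorithm.

## 2 Example BLOG Models

In both examples, all arguments are natural numbers. `Pred(0)` is null, and a functor applied to null denotes null. The CPDs `Max` and `Or` ignore null inputs. The CPD `Pareto` has $P(V\ge y)=y^{-\alpha}$ for integers $y\ge1$. Until Sec. 6, `FlagCPD` always returns false.

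### 2.1 Record Sizes

**Example 1.** *Each cell of a grid has a random size, and `Best` gives the largest size in a rectangle. The functor `A` uses earlier records to decide which rectangle to inspect next. We ask whether any number up to the final record is flagged.*

```
Start      ~ Pareto();
Size(x, y) ~ Pareto();
Flag(y)    ~ FlagCPD(y);
Best(x, y) ~ Max(Size(x, y), Best(Pred(x), y), Best(x, Pred(y)));
A(m, n)
    if m = 0 then = Best(n, n)
    elseif n = 0 then = A(Pred(m), 1)
    else = A(Pred(m), A(m, Pred(n)));
Any(y)     ~ Or(Flag(y), Any(Pred(y)));
Q          ~ Or(Any(A(Start, Start)));
```

This model has no addition and no successor function. For $\alpha>2$, sampling `Q` takes finite expected time. For $\alpha=1.99$, the time has no primitive recursive quantile bound.

### 2.2 Nested Countdowns

**Example 2.** *A search has two countdowns and a position. It can spend a unit of the inner countdown to jump to a random position, or a unit of the outer countdown to refill the inner one. We ask whether it can reach a flag.*

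```
Start          ~ Pareto();
Size(u, w, z)  ~ Pareto();
Flag(z)        ~ FlagCPD(z);
Reach(u, w, z) ~ Or(Flag(z),
                    Reach(u, w, Pred(z)),
                    Reach(u, Pred(w), z),
                    Reach(Pred(u), z, z),
                    Reach(u, Pred(w), Size(u, w, z)));
Q              ~ Or(Reach(Start, Start, Start));
```

Here no CPD passes on a large value: every variable is either Boolean or an independent Pareto draw. The quantiles grow like a tower for $\alpha\le1$. They are bounded by a fixed number of exponentials for $\alpha>1$, and by a polynomial for $\alpha>2$.

## 3 Syntax and Semantics

### 3.1 Numeric Models

**Definition 1.** *A* numeric model *of arity $k$ is a BLOG model with finitely many random functors. Each takes at most $k$ natural numbers and returns a natural number, with Booleans represented by 0 and 1. Terms are built from logical variables, numerals, random functors, and nonrandom unary functions $h$ that are* reducing*: $h(x)$ is null or less than $x$. Conditions may use arbitrary nonrandom predicates. There are no quantifiers, set expressions or number statements.*

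A *variable* $X=f(x)$ is a random functor with a tuple of arguments. We write $|x|$ for the largest coordinate of $x$, taken to be 0 for the empty tuple. To find the CPD of $X$, we evaluate the conditions of its dependency statement in order and then the inputs of the selected CPD, inner terms first. In doing so, $X$ *reads* other variables, which are its active parents. The identity of each is determined by $x$ and the values read before it.

Fix a finite set of query and evidence variables. Let $v$ be the number of random functors, and let $m$ bound the number of functor occurrences in a statement. Let $b$ bound the numerals, the arguments of the query and evidence variables, and the observed values. The syntax gives the following property.

> **(P)** A variable $f(x)$ reads at most $m$ variables. Every argument of a variable that it reads is at most the maximum of $b$, $|x|$ and the values it has already read.

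**Definition 2.** *The model has* tail exponent $\alpha>0$ *if there is a constant $C\ge1$ such that, for every variable $X=f(x)$ and every instantiation $\sigma$ of the variables it reads,*

$$P(X\ge y\mid\sigma)\le Cy^{-\alpha}\tag{1}$$

*for all integers $y\geq1$ that exceed $|x|$ and the values in $\sigma$. The model is* copy-free *if (1) holds for all integers $y\ge1$.*

Both examples have tail exponent $\alpha$. Example 2 is copy-free, and Example 1 is not.

### 3.2 The Labeled Symbol Graph

The nodes of the labeled symbol graph are the random functors. Each occurrence of $g(t_1,\dots,t_l)$ in the statement for $f(x_1,x_2,\dots)$ gives an edge, which we direct from $f$ to $g$. Write $y_j$ for the $j$th argument of $g$. The edge carries the condition $y_j=x_i$ if $t_j$ is $x_i$. It carries $y_j<x_i$ if $t_j$ is obtained from $x_i$ by one or more reducing functions.

**Definition 3.** *A numeric model is* certified *if the conditions along every nonempty closed walk become contradictory when the final arguments are identified with the initial ones.*

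This is the test in Proposition 3 of Milch et al. (2004), for the usual order on $\mathbb N$. Their word "cycle" must be read as including all closed walks. For instance, suppose $F(x,y)$ reads $F(\mathrm{Pred}(x),G(x,y))$ and $F(G(x,y),\mathrm{Pred}(y))$. Each loop is contradictory by itself, yet $F(1,1)$ can read $F(0,2)$, which can read $F(1,1)$.

A useful sufficient condition is *lexicographic descent*: the graph has no cycles other than self-loops, and each self-loop preserves the first $i-1$ arguments and decreases the $i$th, for some $i$. On a closed walk, the least such $i$ gives a contradiction. All our examples have this form.

A *chain* is a sequence of variables, each of which can read the next under some assignment of values. A sequence $f_0(x_0),f_1(x_1),\dots$ is *bad* if there are no $s<t$ with $f_s=f_t$ and $x_s\le x_t$ in every coordinate.

**Lemma 1.** *Every chain in a certified model is bad.*

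*Proof.* Suppose $s<t$ and $f_s=f_t$, and consider the closed walk traced between these times, with its ends identified. Each argument position on the walk has at most one condition that ties it to a position one step earlier. Following these conditions backward gives a trail, which either stops or enters a loop.

If no loop contained a strict condition, every trail would contain finitely many strict conditions. We could then satisfy all the conditions by giving each position a large constant minus the number of strict conditions on its trail. So some loop contains a strict condition.

This loop crosses the identified ends at positions $i_1,\dots,i_p$, in cyclic order. For the actual chain it gives $x_{t,i_h}\le x_{s,i_{h+1}}$ for each $h$, with indices modulo $p$, and at least one inequality is strict. Summing over $h$ shows that $x_s\le x_t$ is impossible. ∎

### 3.3 Sampling a Possible World

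Dickson's lemma (Dickson, 1913) says that every bad sequence over finitely many functors is finite. So a certified model has no infinite chains, and we can define the values of all variables by well-founded recursion. Give each variable $X$ an independent uniform $U_X\in(0,1)$, and set

$$X=\max\{y\ge0: P(X\ge y\mid\sigma)\ge U_X\},$$

where $\sigma$ holds the values that $X$ reads. Put $W_X=(C/U_X)^{1/\alpha}$. The $W_X$ are independent, and $P(W_X\ge y)\le Cy^{-\alpha}$. By (1),

$$X\le\max\{W_X,\ |x|,\ \text{values read by }X\},\qquad\text{and } X\le W_X\text{ in a copy-free model.}\tag{2}$$

The sampling step of Milch et al. (2004, Fig. 7) starts from the query and evidence variables. It recursively instantiates the variables they read, each only once. It terminates by (P) and König's lemma, and we may run it using the $U_X$. An evidence variable reads its parents as usual but has a point-mass CPD; enlarging $C$ preserves (1).

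Let $S$ be the number of variables instantiated. The step makes $O(S)$ calls to its oracles. For integers $x\ge2$, define the quantile

$$q(x)=\min\{s:P(S>s)\le1/x\}.$$

### 3.4 Levels of Growth

Write $g^{(p)}$ for the $p$-fold iterate of $g$. For integers $x\ge2$, let

$$E_1(x)=x^2,\qquad E_2(x)=2^x,\qquad E_{r+1}(x)=E_r^{(x)}(x)\quad(r\ge2).$$

A function has *level $r$* if it is bounded by a fixed iterate of $E_r$. Level 1 means polynomially bounded, and each level contains the polynomials and is closed under composition.

We use two elementary facts. First, if $g$ is nondecreasing of level $r$ and $p$ is a polynomial, then $x\mapsto g^{(p(x))}(x)$ has level $r+1$. Second, for $r\ge2$ and $\varepsilon>0$, the function $E_r(\lfloor x^\varepsilon\rfloor)$ eventually exceeds every function of level $r-1$.

## 4 Upper Bounds

### 4.1 Tail Exponent at Least the Arity

**Theorem 1.** *Consider a certified numeric model of arity $k$ and tail exponent $\alpha$.*

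*(a) If $\alpha>k$, then $E[S]<\infty$ and $P(S>s)=O(s^{-\alpha/k})$.*

*(b) If $\alpha=k$, then $q$ is bounded by a polynomial.*

*Proof.* Let $B_y$ be the set of variables whose arguments are all below the integer $y>b$. It has at most $vy^k$ elements. By (P), the sampler stays in $B_y$ until it draws a value of at least $y$.

(a) Until that happens, each draw is at least $y$ with conditional probability at most $Cy^{-\alpha}$. There are at most $\min(S,vy^k)$ draws in this period. Hence

$$P(S>vy^k)\le Cy^{-\alpha}\,E[\min(S,vy^k)].\tag{3}$$

Let $e_i=E[\min(S,v2^{ik})]$. For $2^i>b$, we obtain

$$e_{i+1}\le e_i+v2^{(i+1)k}P(S>v2^{ik})\le e_i\bigl(1+Cv2^k\,2^{-i(\alpha-k)}\bigr).$$

The product of these factors converges, so $E[S]<\infty$. The tail bound now follows from (3).

(b) Call $y$ *closed* if $W_X<y$ for every $X\in B_y$. If $y$ is closed, then (P) and (2) give $S\le vy^k$. Choose $y_0>b$ with $Cy_0^{-k}\le1/2$. Let $y_{i+1}$ be the least integer that is at least $2y_i$ and exceeds every $W_X$ with $X\in B_{y_i}$.

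Condition on the $W_X$ in $B_{y_{i-1}}$, or on nothing if $i=0$. These values determine $y_i$ and are smaller than it, while the remaining $W_X$ keep their independent distributions. So $y_i$ is closed with conditional probability at least

$$(1-Cy_i^{-k})^{vy_i^k}\ge e^{-2Cv}=:p.$$

Also, for each integer $\lambda\ge2$, the conditional probability that $y_{i+1}>\lambda y_i$ is at most $Cv\lambda^{-k}$. The conditional expectation of $(y_{i+1}/y_i)^{1/2}$ is therefore bounded by a constant $C_1$.

Take $n=\lceil p^{-1}\ln(2x)\rceil$. With probability at least $1-1/(2x)$, one of $y_0,\dots,y_{n-1}$ is closed. By Markov's inequality, with probability at least $1-1/(2x)$ we have $y_n\le y_0(2xC_1^n)^2$. This bound is polynomial in $x$. ∎

For tails lighter than every power, such as a Poisson distribution with fixed mean, part (a) shows that $S$ has finite moments of all orders.

### 4.2 Bad Sequences under Product Control

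In the rest of this section we pad all argument tuples with zeros to length $k$. Standard bounds for Dickson's lemma limit each new term by a function of the largest number seen so far, and they rise by one level per coordinate. The next lemma saves $j$ levels when large new terms can only come from more than $j$ large coordinates.

**Lemma 2.** *Let $0\le j<k$ and $\beta>0$, with $\beta j<1$. There is a function $G$ of level $k-j$, depending only on $k,j,\beta$ and $v$, with the following property. Let $K\ge2$ be an integer, and let $(f_t(x_t))_t$ be a bad sequence over $v$ functors such that $|x_0|\le K$ and*

$$|x_{t+1}|\le\max\Bigl\{|x_t|,\ K\prod_{i=1}^k(x_{t,i}+2)^\beta\Bigr\}.\tag{4}$$

*Then $|x_t|\le G(K)$ for all $t$.*

*Proof.* For an integer $M\ge K$, call a run of consecutive terms an *$(h,M)$-segment* if:

- all coordinates of its first term are at most $M$; and
- every term, except possibly the last, has at least $h$ coordinates that are at most $M$.

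For $h=k-j,\dots,0$, we construct a nondecreasing function $G_h$ with $G_h(M)\ge M$ that bounds all coordinates in every $(h,M)$-segment.

*The case $h=k-j$.* Choose an integer $d$ with $d(1-\beta j)\ge1+2\beta k$, and let $B=M^d$. Suppose a nonfinal term of the segment has all coordinates at most $B$. Since $k-j$ of them are at most $M$, the second expression in (4) is at most

$$M(M+2)^{\beta(k-j)}(B+2)^{\beta j}\le M^{1+2\beta k}B^{\beta j}\le B.$$

By induction along the segment, we can take $G_{k-j}(M)=M^d$, which has level 1.

*From $h+1$ to $h$.* Take an $(h,M)$-segment beginning at time $t_0$. Set $M_0=M$ and $M_{i+1}=G_{h+1}(M_i)$. Given $t_i$ with $|x_{t_i}|\le M_i$, let $t_{i+1}$ be the first later time in the segment at which at most $h$ coordinates are at most $M_i$. We call $t_1,t_2,\dots$ *checkpoints*.

The terms from $t_i$ through $t_{i+1}$ form an $(h+1,M_i)$-segment. If $t_{i+1}$ does not exist, the same is true of the terms from $t_i$ to the end. In either case their coordinates are at most $M_{i+1}$, so the construction can continue.

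Consider a checkpoint $t_i$ that is not the last time in the segment. It has at least $h$ coordinates that are at most $M$, and at most $h$ that are at most $M_{i-1}$. So exactly $h$ coordinates are at most $M$, and all the others exceed $M_{i-1}$. In particular, those others exceed every coordinate of every earlier checkpoint.

Suppose two such checkpoints had the same functor, the same $h$ small positions, and the same values in those positions. Then the later would dominate the earlier in every coordinate, contrary to badness. So there are at most $N=v2^k(M+1)^h$ such checkpoints, and we can take

$$G_h(M)=G_{h+1}^{(N+2)}(M).$$

For $h\ge1$, this construction raises the level by at most one. Thus $G_1$ has level $k-j$. For $h=0$, the number $N$ does not depend on $M$, so $G_0$ also has level $k-j$. The whole sequence is a $(0,K)$-segment, and we take $G=G_0$. ∎

### 4.3 Copy-Free Models

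We next show that (4) holds with high probability. There is one complication. In a nested term, the choice of which variable to read can be correlated with that variable's value.

**Lemma 3.** *Consider a certified copy-free model with tail exponent $\alpha$, and let $j=\lceil\alpha\rceil-1$. There is a constant $\beta>0$ with $\beta j<1$ such that the following holds. For each $\delta\in(0,1/2]$ there is a $K$, polynomially bounded in $1/\delta$, such that with probability at least $1-\delta$, every value read by every variable $f(x)$ is at most $K\prod_i(x_i+2)^\beta$.*

*Proof.* First suppose $\alpha>1$, and fix a variable $X$. Consider the event that the first $l-1$ distinct variables read by $X$ have values $w_1,\dots,w_{l-1}$, and the next has value at least $y$. The numbers $w_1,\dots,w_{l-1}$ determine the identities of all $l$ variables. By (2) and the independence of their $W$'s, the event has probability at most

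$$Cy^{-\alpha}\prod_{i<l}P(W\ge w_i),$$

where $W$ has the common distribution of the $W_X$. Since $\alpha>1$, the sum $\sum_{w\ge0}P(W\ge w)$ is finite. Summing over the $w_i$ and over $l\le m$, we find that $X$ reads a value of at least $y$ with probability at most $C'y^{-\alpha}$. The constant $C'$ does not depend on $X$.

Choose $\beta$ with $1/\alpha<\beta<1/j$. A union bound over all variables bounds the failure probability by

$$C'vK^{-\alpha}\sum_{x\in\mathbb N^k}\prod_i(x_i+2)^{-\alpha\beta}=O(K^{-\alpha}),$$

which suffices.

Now suppose $\alpha\le1$. Then $j=0$, and any constant $\beta$ is allowed. Let $K_0=(Cv/\delta)^{1/\alpha}$. By a union bound, with probability at least $1-\delta$ every variable $g(y)$ satisfies $W_{g(y)}\le K_0\prod_i(y_i+2)^{2/\alpha}$. Apply this bound and (P) to the at most $m$ successive reads of $f(x)$. Each value read is at most a fixed polynomial in $K_0$ and $|x|+2$, as required. ∎

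**Theorem 2.** *In a certified copy-free numeric model of arity $k$ and tail exponent $\alpha\le k$, the quantile $q$ has level $k-\lceil\alpha\rceil+1$. The bound depends on the CPDs only through $C$ and $\alpha$.*

*Proof.* Apply Lemma 3 with $\delta=1/x$, and enlarge $K$ to an integer that is at least $\max(b,2)$. Every instantiated variable ends a chain of actual reads that begins at a query or evidence variable. This chain is bad by Lemma 1. On the event of Lemma 3, it satisfies (4) by (P).

Lemma 2, with $j=\lceil\alpha\rceil-1$, then bounds all its arguments by $G(K)$. Hence $S\le v(G(K)+1)^k$ with probability at least $1-1/x$. Since $K$ is polynomial in $x$, this bound has level $k-j$. ∎

## 5 Lower Bounds

All the models in this section have the single query `Q` and no evidence. They are certified by lexicographic descent.

The threshold in Theorem 1 is easily seen to be sharp. Let a Boolean functor with $k$ arguments read each variable obtained by applying Pred to one argument, and let `Q` read this functor at $(\mathrm{Start},\dots,\mathrm{Start})$. This model is copy-free and has $S\ge\mathrm{Start}^k$. So the exponent $\alpha/k$ cannot be improved, and $E[S]=\infty$ when $\alpha\le k$.

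### 5.1 Copy-Free Models

**Theorem 3.** *Let $0<\alpha\le k-1$ and $r=k-\lceil\alpha\rceil+1$. There is a certified copy-free numeric model of arity $k$ and tail exponent $\alpha$ with the following property. For all sufficiently large integers $t$, with probability at least $t^{-2\alpha}/2$, the sampler instantiates $\mathrm{Flag}(y)$ for every $y\le E_r(t)$. In particular, $q$ does not have level $r-1$.*

*Proof.* We generalize Example 2. Let $a=\lceil\alpha\rceil$ and $n=k-a=r-1\ge1$. The variables $\mathrm{Reach}(c;z)$ and $\mathrm{Size}(c;z)$ have $n$ counters $c$ and $a$ position coordinates $z$. Start and the Size variables are independent Pareto draws. The variable $\mathrm{Reach}(c;z)$ is the disjunction of $\mathrm{Flag}(z_1)$ and the following terms:

- **(R1)** for each position coordinate, $\mathrm{Reach}(c;z)$ with Pred applied to that coordinate;
- **(R2)** for each $i\le n$, $\ \mathrm{Reach}(c_1,\dots,c_{i-1},\mathrm{Pred}(c_i),z_1,\dots,z_1;\ z_1,\dots,z_1)$;
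- **(R3)** $\mathrm{Reach}(c_1,\dots,c_{n-1},\mathrm{Pred}(c_n);\ V,\dots,V)$, where $V=\mathrm{Size}(c;z)$.

The query reads $\mathrm{Reach}(\mathrm{Start},\dots,\mathrm{Start})$.

Write $[c\mid y]$ for the statement that $\mathrm{Reach}(c;y,\dots,y)$ is instantiated. By (R1), this implies that $\mathrm{Reach}(c;z)$ is instantiated for all $z\in[0,y]^a$. By (R2) with $i=n$, it implies $[c^*\mid y]$ whenever $c^*$ is obtained from $c$ by lowering the last counter.

*A good event.* Let $\mathcal G_t$ be the following event. For all integers $x\ge t$, all $c'\in[0,x^2]^{n-1}$ and all $0\le i<x$, there exist $u$ and $z$ with

$$x^2-(i+1)x<u\le x^2-ix,\qquad z\in[0,4^ix^2]^a,\qquad \mathrm{Size}(c',u;z)\ge4^{i+1}x^2 .$$

Fix $x$, $c'$ and $i$, and put $y=4^ix^2$. There are $x(y+1)^a$ independent candidates. Each succeeds with probability $(4y)^{-\alpha}\ge(4y)^{-a}$, so all of them fail with probability at most $\exp(-4^{-a}x)$. Therefore, for large $t$,

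$$P(\text{not }\mathcal G_t)\le\sum_{x\ge t}(x^2+1)^{n-1}\,x\,\exp(-4^{-a}x)\le\tfrac12 .$$

*Growth on this event.* We claim that on $\mathcal G_t$, for $1\le l\le n$, $x\ge t$ and $c'\in[0,x^2]^{n-l}$,

$$[c',\underbrace{x^2,\dots,x^2}_{l}\mid x^2]\quad\Longrightarrow\quad[c',0,\dots,0\mid E_{l+1}(x)^2].\tag{5}$$

Let $l=1$, and suppose $[c',x^2-ix\mid4^ix^2]$ holds with $i<x$. Then the variable $\mathrm{Reach}(c',u;z)$ supplied by $\mathcal G_t$ is instantiated. Applying (R3), and then lowering the position and the last counter, gives $[c',x^2-(i+1)x\mid4^{i+1}x^2]$. After $x$ such stages we have $[c',0\mid4^xx^2]$. This proves (5), since $4^x=E_2(x)^2$.

Now assume (5) for some $l<n$, and take $c'\in[0,x^2]^{n-l-1}$. Put $x_0=x$ and $x_{i+1}=E_{l+1}(x_i)$. The hypothesis of (5) for $l+1$ is the case $i=0$ of

$$[c',\,x^2-i,\,x_i^2,\dots,x_i^2\mid x_i^2].\tag{6}$$

Suppose (6) holds for some $i\le x^2$. The entries of $(c',x^2-i)$ are at most $x_i^2$, so the inductive hypothesis gives $[c',x^2-i,0,\dots,0\mid x_{i+1}^2]$. If $i<x^2$, then (R2) at counter $n-l$ gives (6) for $i+1$. At $i=x^2$ we obtain $[c',0,\dots,0\mid x_{x^2+1}^2]$. Since $x_{x^2+1}\ge x_x=E_{l+2}(x)$, this proves (5) for $l+1$.

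*Starting the search.* The event $\mathrm{Start}\ge t^2$ has probability $t^{-2\alpha}$ and is independent of $\mathcal G_t$. When it occurs, use (R1) to lower all position coordinates to $t^2$. Then apply (R2) to the first counter $\mathrm{Start}-t^2$ times. This gives $[t^2,\dots,t^2\mid t^2]$.

By (5) with $l=n$, we reach $[0,\dots,0\mid E_r(t)^2]$. By (R1), $\mathrm{Flag}(y)$ is read for every $y\le E_r(t)$. It follows that $q(x)>E_r(t)$ whenever $x>2t^{2\alpha}$, and the last assertion follows from Sec. 3.4. ∎

### 5.2 Models That Copy

Define Ackermann's function by $\mathrm{Ack}(0,n)=n+1$, $\mathrm{Ack}(i+1,0)=\mathrm{Ack}(i,1)$ and $\mathrm{Ack}(i+1,n+1)=\mathrm{Ack}(i,\mathrm{Ack}(i+1,n))$. It is increasing in both arguments, and $\mathrm{Ack}(t,t)$ eventually exceeds every primitive recursive function of $t$.

**Theorem 4.** *Let $k\ge2$ and $0<\alpha<k$. There is a certified numeric model of arity $k$ and tail exponent $\alpha$, and a constant $p>0$, with the following property. For every integer $t\ge1$, with probability at least $pt^{-\alpha}$, the sampler instantiates $\mathrm{Flag}(y)$ for every $y\le\mathrm{Ack}(t,t)$. In particular, $q$ has no primitive recursive bound.*

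*Proof.* Use Example 1, giving Size and Best $k$ arguments. The variable Best reads Size at the same arguments and Best at each of the $k$ immediate predecessors. Then $A(0,n)=\mathrm{Best}(n,\dots,n)$ is the largest of $(n+1)^k$ independent Pareto draws. Hence

$$P\bigl(A(0,n)\le n\bigr)=\bigl(1-(n+1)^{-\alpha}\bigr)^{(n+1)^k}\le\exp\bigl(-(n+1)^{k-\alpha}\bigr).$$

These bounds are less than one and summable. The events $A(0,n)\ge n+1$ are increasing in the Size variables. By Harris's inequality (Harris, 1960), the probability that increasing events of independent variables all occur is at least the product of their probabilities. So these events all occur with some probability $p>0$.

When they do, $A(i,n)\ge\mathrm{Ack}(i,n)$ for all $i$ and $n$, by lexicographic induction. The case $i=0$ is the assumption, and the case $n=0$ is immediate from the inductive hypothesis. Otherwise,

$$A(i,n)=A\bigl(i-1,A(i,n-1)\bigr)\ge\mathrm{Ack}\bigl(i-1,A(i,n-1)\bigr)\ge\mathrm{Ack}(i,n).$$

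Independently, $\mathrm{Start}\ge t$ with probability $t^{-\alpha}$. Then $A(\mathrm{Start},\mathrm{Start})\ge\mathrm{Ack}(t,t)$, and the recursion for Any reads all the required flags. Thus $q(x)>\mathrm{Ack}(t,t)$ whenever $x>t^\alpha/p$. ∎

## 6 Inference

So far we have studied one sampler. Another algorithm might abandon long runs, reweight them, or avoid sampling altogether. We now show that none of these options changes the level of growth.

A *black-box algorithm* knows the dependency statements and the constants $C$ and $\alpha$. It accesses the CPDs through the oracles of Milch et al. (2004, Sec. 7): GET-ACTIVE-PARENT, COND-PROB and SAMPLE-VALUE. Each call names one variable and an instantiation, both chosen freely by the algorithm. All other computation is free. Given a Boolean query $Q$, no evidence, and $\delta>0$, the algorithm must estimate $P(Q=1)$ to within $\delta$ with probability at least $2/3$. It must do so for every choice of CPDs satisfying the given tail condition.

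**Theorem 5.**

*(a) For certified copy-free numeric models of arity $k$ and tail exponent $\alpha\le k$, some black-box algorithm uses a number of calls that has level $k-\lceil\alpha\rceil+1$ in $\lceil1/\delta\rceil$.*

*(b) On the model of Theorem 3, for large $t$ and $\delta=t^{-2\alpha}/5$, every black-box algorithm makes at least $E_r(t)/3$ calls in expectation.*

*(c) On the model of Theorem 4, for $\delta=pt^{-\alpha}/3$, every black-box algorithm makes at least $\mathrm{Ack}(t,t)/3$ calls in expectation.*

*Proof.* (a) Run the sampler $O(\delta^{-2})$ times. Abandon a run, recording 0, if it visits more variables than the bound on $q(\lceil2/\delta\rceil)$ from Theorem 2. This introduces a bias of at most $\delta/2$. By Chebyshev's inequality, the average is within a further $\delta/2$ with the required probability.

(b), (c) Let $L$ be $E_r(t)$ or $\mathrm{Ack}(t,t)$, respectively. In the original model all flags are false, so $P(Q=1)=0$. For $1\le y\le L$, form another model by changing FlagCPD so that $\mathrm{Flag}(y)$ alone is true. This preserves the tail condition and does not change which variables are read. By Theorem 3 or 4, the new model has $P(Q=1)>2\delta$.

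The algorithm's output must therefore exceed $\delta$ with probability at most $1/3$ on the original model, and at least $2/3$ on the new one. We can couple the two runs so that they agree until a call names $\mathrm{Flag}(y)$. On the original model, such a call must occur with probability at least $1/3$. Summing over $y$ gives the bound. ∎

The same examples give a hardness reduction for algorithms that can inspect the code of the CPDs. Let $\mathrm{Flag}(y)$ be true when a given Turing machine accepts within $y$ steps. An estimate of $P(Q=1)$ to within $\delta$ then distinguishes machines that accept within $L$ steps from machines that never accept.

## 7 Related Work

The labeled symbol graph of Milch et al. (2004) extends an acyclicity test for probabilistic relational models (Friedman et al., 1999). Their sampler and its finite-time guarantee are developed further by Milch et al. (2005). Batz et al. (2018) compute expected sampling times for finite Bayesian networks, where the cost comes from rejecting samples that disagree with the evidence.

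For deterministic programs, the test is a form of the size-change principle (Lee et al., 2001). Lemma 1 is a standard observation in that setting, and Ackermann's recursion is a standard example. Ben-Amram (2002) shows that size-change terminating programs compute exactly the multiply recursive functions. At the other extreme, Colcombet et al. (2014) determine the polynomial growth of the longest run when all values stay below a given bound. Our models lie between these cases. Their values are unbounded, but increases have to be found by searching through random draws.

McAloon (1984) and Figueira et al. (2011) bound the lengths of controlled bad sequences in $\mathbb N^k$. We borrow from this literature the induction on the number of bounded coordinates and the use of nested lexicographic countdowns. A bound on the growth of the largest coordinate does not distinguish one tail exponent from another, since each gives polynomial growth. The product condition (4) is what makes the level depend on $\alpha$. The general idea that weakening an iteration can cause a sharp transition to or from Ackermannian growth appears in the work of Omri and Weiermann (2009). We know of no earlier result in which the tail of a distribution determines the level.

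## 8 Conclusions

For certified numeric models, one comparison strengthens the finite-time guarantee considerably: if the tail exponent exceeds the arity, the expected time per sample is finite. Below that threshold, a model that copies values can defeat every primitive recursive bound. A copy-free model cannot, and its worst-case cost is determined by $k-\lceil\alpha\rceil$.

The lower bounds are BLOG models, so they constrain any guarantee for the full language. The upper bounds are limited to Definition 1, and we have not extended them to number statements or set expressions. We have also not determined the exact growth rate, beyond the primitive recursive functions, for models that copy.
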